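# The Marginalized GLMB Filter with a Labeled Poisson Prior Counts Three Quarters of Slow, Resolved Targets in Heavy Clutter

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized labeled multi-Bernoulli (GLMB) conjugate prior solves the Bayes multi-target recursion at the price of a growing sum over association histories. A natural improvement is to keep one term per label set, chosen to minimize the Kullback–Leibler divergence. This reduction preserves the cardinality distribution, yet repeating it can make the filter certain of a wrong count. We consider a correctly specified model with a labeled Poisson prior, no births or deaths, a homogeneous sensor, and $N\ge2$ targets that are well resolved on average. If the signal-to-clutter ratio accumulated between reductions is small enough, and the motion is slow enough, the reduced filter converges almost surely to $\lceil 3N/4\rceil$ targets. The exact filter converges to $N$. For $N\ge4$ static targets, a correct count therefore requires order $\lambda/p_D^2$ scans between reductions, where $\lambda$ is the clutter rate and $p_D$ the detection probability. For a cell sensor this order suffices. In the same heavy-clutter regime, the CPHD filter with a finite cardinality cap eventually reports at most $N/2+2$ targets.**

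***Index Terms*—Random sets, Conjugate prior, Labeled Poisson, Marginalization, Consistency, Tracking**

## I. INTRODUCTION

This paper asks how much of the exact multi-target posterior can be discarded before the number of targets is lost. The question arises whenever many noisy scans of one population are combined, as in the surveillance of slow objects or repeated surveys of fixed ones. Vo and Vo [1], [2] showed that the GLMB family is closed under the Bayes multi-target recursion. With labeled Poisson births, their simulations in [1] gave much better cardinality estimates than the cardinalized probability hypothesis density (CPHD) filter. However, every scan multiplies the number of terms. Three standard remedies are

- truncation: keep the heaviest terms [1], [3],
- marginalization: merge all terms that share a label set [4], [5],
- moment matching: keep only the intensity and the cardinality distribution, as in the CPHD filter [6], [7].

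The guarantees behind these remedies concern a single reduction. In particular, marginalization preserves the cardinality distribution and the intensity, and minimizes the Kullback–Leibler divergence among densities with one term per label set [4, Prop. 2]. Repeated projections have bounded error under suitable mixing conditions [8], but a constant number of targets does not mix. Known defects include the transfer of CPHD intensity between distant targets [9], the label ambiguity caused by iid cluster births [10], and cardinality errors in density fusion [11]. To our knowledge, the limiting count of the marginalized filter has not been determined, and neither it nor the CPHD filter has been proved inconsistent under a correct model.

We determine this limit for a fixed population of $N$ slow, well-resolved targets with the labeled Poisson prior of [1], observed by a homogeneous sensor at low signal-to-clutter ratio. It is exactly $\lceil3N/4\rceil$ (Proposition 1). This gives a lower bound on how long association histories must be kept before merging, whose order is attained for static targets and a cell sensor (Proposition 2). In the same low signal-to-clutter regime, the capped CPHD filter misses at least $N/2-2$ targets (Proposition 3). The advantage of the Bayes filter observed in [1] can thus be arbitrarily large.

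The recursions we study resemble stochastic replicator dynamics, whose time averages were analyzed by Hofbauer and Imhof [12]. That analogy motivates our use of time averages, but the proofs work directly in discrete time.

## II. BACKGROUND

### A. Multi-Target Model

The state space $\mathbb X$ is compact with metric $d$. Targets move independently by a Markov kernel $P$ with invariant distribution $p_0$. Their speed is measured by
$$\gamma=\sup_x\int d(x,x')P(x,dx').$$
The initial state is a labeled Poisson random finite set [1]: a Poisson number $n$ of targets receive the labels $1,\dots,n$ and independent states from $p_0$. There are no further births and no deaths. We condition on the true number $N\ge2$, which the filters do not know. The true states at step $j$ are $x_j^1,\dots,x_j^N$.

Each step supplies $r\ge1$ conditionally independent scans of the current state. The usual setting is $r=1$. For static targets, a step is simply $r$ consecutive scans.

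In a scan, each target is detected with probability $p_D\in(0,\bar p]$, where $\bar p<1$ is fixed, and then generates a point with density $g(\cdot|x)$. Clutter is Poisson with intensity $\lambda\kappa$, where $\lambda\ge1$ and $\kappa$ is a positive probability density. Put $q_D=1-p_D$ and $f(x,z)=g(z|x)/\kappa(z)$. The likelihood of a scan $Z$, divided by its likelihood under clutter alone, is [1]
$$G(x_1,\dots,x_n)=\sum_\theta\ \prod_{i:\theta(i)=0}q_D\prod_{i:\theta(i)>0}\frac{p_Df(x_i,z_{\theta(i)})}{\lambda},\tag{1}$$
where $\theta:\{1,\dots,n\}\to\{0,\dots,|Z|\}$ takes each positive value at most once. Let $G_j$ be the product of (1) over the scans of step $j$, and $G_j^*$ its value at the true states.

### B. Three Filters

For a single-target distribution $p$, define
$$U_j^{(n)}(x)=\int G_j(x,x_2,\dots,x_n)\,p(dx_2)\cdots p(dx_n),\qquad L_j^{(n)}=\int U_j^{(n)}dp,$$
with $L_j^{(0)}=1$. We write $\rho_k$ for a filter's cardinality distribution after step $k$.

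*1) Bayes filter:* The mean number of measurements per scan converges to $\lambda+Np_D$, so $N$ is a function of the measurement record. By Lévy's zero-one law, the exact recursion of [1] satisfies $\rho_k(N)\to1$ almost surely.

*2) Marginalized filter:* After each step, this filter keeps the probability of every label set and replaces the joint density given that set by the product of its marginals [4], [5]. Only the label sets $\{1,\dots,n\}$ occur, and by symmetry their $n$ marginals coincide. The recursion is therefore
$$\rho_j(n)\propto\rho_{j-1}(n)L_j^{(n)},\qquad p_{j+1}^{(n)}=\big(U_j^{(n)}p_j^{(n)}/L_j^{(n)}\big)P.\tag{2}$$
Here $U_j^{(n)}$ and $L_j^{(n)}$ are computed from $p_j^{(n)}$, and $p_1^{(n)}=p_0$. Nothing is truncated.

*3) CPHD filter:* One distribution $p_j$, with $p_1=p_0$, serves all $n$. The cardinality update is as in (2), and matching the posterior intensity gives [6], [7]
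$$p_{j+1}\propto\Big(\sum_n n\rho_{j-1}(n)U_j^{(n)}p_j\Big)P.\tag{3}$$
As in implementations, its Poisson prior $\rho_0$ is restricted to $\{0,\dots,M\}$ for a finite cap $M\ge N$.

## III. LABEL-SYMMETRIC RECURSIONS

### A. Signatures and Overlap

**Definition:** A sensor $(\mathbb X,g,\kappa)$ is *homogeneous* if, for some constants $F$ and $K$,
$$f\le F,\qquad |f(x,z)-f(x',z)|\le F\,d(x,x'),\qquad \int f(x,z)^2\kappa(z)dz=K$$
for all $x,x',z$. The *signature* of $x$ is the unit vector $\phi(x)=f(x,\cdot)/\sqrt K$ in $L^2(\kappa)$. The *signal-to-clutter ratio* of a step is
$$h=rp_D^2K/\lambda.$$

We assume a homogeneous sensor from now on. Signatures have nonnegative inner products. Since $\int f\kappa\,dz=1$, every mixture $m=\int\phi\,dp$ satisfies $1/K\le|m|^2\le1$.

**Definition:** Let $\mu_j=\sum_{i=1}^N\phi(x_j^i)$. The *overlap* at step $j$ is
$$o_j=\max_x\langle\phi(x),\mu_j\rangle-1\in[0,N-1].$$
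Its limiting time average, which exists by the ergodic theorem, is $\bar o$.

Note that $N\le|\mu_j|^2\le N(1+o_j)$.

**Example 1 (Gaussian sensor):** Let $\mathbb X$ be a flat two-dimensional torus, with $p_0$ and $\kappa$ uniform and with wrapped Gaussian measurement noise of standard deviation $\sigma$. This sensor is homogeneous by translation invariance. As $\sigma\to0$, signatures of points at least a fixed distance apart become uniformly orthogonal. Hence $\mathrm Eo_1\to0$ by bounded convergence. If the targets follow nondegenerate Gaussian random walks, ergodicity gives $\bar o=\mathrm Eo_1$ almost surely, whatever the step size.

**Example 2 (cell sensor):** Divide the observation region into $K$ equal cells and let $\mathbb X=\{1,\dots,K\}$. Let $g(\cdot|x)$ be uniform on cell $x$, and let $p_0$ and $\kappa$ be uniform. The signatures are orthonormal, so static targets in distinct cells have $\bar o=0$.

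### B. Likelihood Estimates

Fix an integer $M\ge N$. Constants in $O(\cdot)$ depend only on $F,K,\bar p,M$ and on the order of any moment involved. In particular they do not depend on $r,\lambda,p_D$ or $P$.

Let $\mathrm E_0$ denote expectation under clutter alone. Let $\mathcal G_j$ be generated by the entire true trajectories and the measurements up to step $j$. We use the martingale strong law [13] in the following form. If $V_j$ is adapted with bounded second moments, then for any fixed lag $l$ the time average of $V_j-\mathrm E[V_j|\mathcal G_{j-l}]$ tends to zero almost surely. This follows from the case $l=1$ on each residue class modulo $l$.

**Lemma 1:** Let $\Pi$ be a distribution on configurations of at most $M$ points. For one step, put $G_\Pi=\int G_j\,d\Pi$ and $b=\int\sum_i\phi(x_i)\,d\Pi$. If $h\le1$, then given the true states,
$$\mathrm E\log G_\Pi=h\big(\langle b,\mu_j\rangle-\tfrac12|b|^2\big)+O(h^{3/2}).$$

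*Proof:* All norms $\|\cdot\|_s$ refer to $\mathrm E_0$. First take one scan, and put $h'=h/r$ and
$$\zeta(x)=\frac{p_D}{\lambda}\sum_{z\in Z}f(x,z)-p_D.$$
Then $\mathrm E_0\zeta(x)=0$ and $\mathrm E_0\zeta(x)\zeta(x')=h'\langle\phi(x),\phi(x')\rangle$. The cumulant of order $s\ge2$ is at most $(p_DF)^s\lambda^{1-s}=O(h'^{s/2})$. Thus $\|\zeta(x)\|_s=O(\sqrt{h'})$.

The product $\prod_i(1+\zeta(x_i))$ is the sum (1) without the restriction on $\theta$. The additional maps contribute at most
$$M^2(p_DF/\lambda)^2|Z|\,(1+F|Z|/\lambda)^M.$$
This is $O(h')$ in every $L^s$, because $|Z|/\lambda$ has bounded moments. Hence $G=1+\sum_i\zeta(x_i)+O(h')$ in every $L^s$. Also $\mathrm E_0G=1$ and $G\ge(1-\bar p)^M$. For two configurations with summed signatures $b,b'$, and any fixed integer $s$ of either sign, it follows that
$$\mathrm E_0GG'=1+h'\langle b,b'\rangle+O(h'^{3/2}),\qquad \mathrm E_0G^s=1+O(h').$$

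Now multiply $r$ independent scans. The partial products have bounded moments and form a martingale whose increments have $L^s$ norm $O(\sqrt{h'})$. Independence and Burkholder's inequality [13] give, for a whole step,
$$\mathrm E_0GG'=1+h\langle b,b'\rangle+O(h^{3/2}),\quad \|G-1\|_s=O(\sqrt h),\quad \|1/G\|_s=O(1).$$
These estimates pass to mixtures by bilinearity and convexity.

Put $V=G_\Pi-1$. Since $\mathrm E[\,\cdot\,]=\mathrm E_0[G_j^*\,\cdot\,]$,
$$\mathrm EV=h\langle b,\mu_j\rangle+O(h^{3/2}),$$
$$\mathrm EV^2=\mathrm E_0V^2+\mathrm E_0(G_j^*-1)V^2=h|b|^2+O(h^{3/2}).$$
Finally, $|\log(1+V)-V+V^2/2|\le|V|^3(1+1/G_\Pi)$, which has expectation $O(h^{3/2})$ by Hölder's inequality. ∎

The next estimate uses only measurement counts and holds for every $h$. Its proof is the square-root argument familiar from Bayesian consistency theory.

**Lemma 2:** Let $\beta=1/(32(N+1)K)$. For the marginalized filter there is almost surely a finite $C$ such that, for all $n\ge0$ and $k\ge1$,
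$$\prod_{j\le k}L_j^{(n)}/G_j^*\le C\,2^nk^4e^{-\beta hk|n-N|}.$$

*Proof:* Let $S_j$ be the number of measurements in step $j$. With $n$ targets, each scan independently contributes a Poisson$(\lambda)$ plus a Binomial$(n,p_D)$ count, whatever the states. Apply Cauchy–Schwarz to $\mathrm E_0\sqrt{(G_j^*e^{sS_j})(L_j^{(n)}e^{-sS_j})}$. This gives
$$\mathrm E\Big[\sqrt{L_j^{(n)}/G_j^*}\,\Big|\,\mathcal G_{j-1}\Big]\le\exp\Big(\frac r2\big[(\lambda+Np_D)(e^s+e^{-s}-2)+(n-N)p_D(e^{-s}-1)\big]\Big).$$
Take $s=\operatorname{sign}(n-N)\,p_D/(8(N+1)\lambda)$. Since $e^s+e^{-s}-2\le2s^2$ and $|e^{-s}-1|\ge|s|/2$, the right side is at most $e^{-\beta h|n-N|/2}$. Therefore
$$\sum_{n,k}2^{-n/2}k^{-2}e^{\beta hk|n-N|/2}\prod_{j\le k}\sqrt{L_j^{(n)}/G_j^*}$$
has finite expectation. Take $C$ to be its square. ∎

### C. Time Averages

**Definition:** A *label-symmetric recursion* starts from $p_1=p_0$ and has the form
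$$p_{j+1}=(e^{T_j}p_j)P,\qquad e^{T_j}=\frac{\sum_n\omega_j(n)U_j^{(n)}}{\sum_n\omega_j(n)L_j^{(n)}}.$$
Here $U_j^{(n)}$ and $L_j^{(n)}$ are computed from $p_j$, and $\omega_j$ is a distribution on $\{1,\dots,M\}$ determined by earlier measurements.

Branch $n$ of (2) has $\omega_j(n)=1$, and (3) has $\omega_j(n)\propto n\rho_{j-1}(n)$. Put
$$c_j=\sum_n(n-1)\omega_j(n),\quad m_j=\int\phi\,dp_j,\quad a_j=\langle m_j,\mu_j\rangle,\quad y_j=|m_j|^2.$$
Let $A_k$ and $Y_k$ be the averages of $a_j$ and $y_j$ over $j\le k$. Note that $0\le a_j\le1+o_j$.

Assume $h\le1$ for the rest of this section. Lemma 1 with $b=\phi(x)+c_jm_j$ and with $b=(c_j+1)m_j$ gives, uniformly in $x$,
$$h^{-1}\mathrm E[T_j(x)|\mathcal G_{j-1}]=\langle\phi(x),\mu_j-c_jm_j\rangle-\tfrac12-a_j+(c_j+\tfrac12)y_j+O(\sqrt h).\tag{4}$$

We also need crude bounds. On at most $M$ points, $G_j$ lies between $q_D^{Mr}$ and $(1+FS_j)^{Mr}$, and its Lipschitz constant in each point is at most $r(1+FS_j)^{Mr}$. So $e^{T_j}$, $|T_j|$, $|\log G_j|$ and the Lipschitz constants of $T_j$ and $\log G_j$ are all bounded by $B_j=C'(1+S_j)^{Mr}$, for a suitable $C'$. The $B_j$ are identically distributed with all moments finite, and $B_j$ is independent of $\mathcal G_{j-1}$. Their law does not depend on $P$.

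Lemma 1 with $b=nm_j$ and the strong law now give, almost surely for large $k$ and all $n\le M$,
$$\frac1{hk}\sum_{j\le k}\log L_j^{(n)}=nA_k-\tfrac12n^2Y_k+O(\sqrt h).\tag{5}$$
The next two lemmas bound the averages of $y_j$ from below and from above.

**Lemma 3:** Fix all parameters except the motion model. If $\gamma$ is small enough, the following holds almost surely for all large $k$. For every interval $I\subseteq\{1,\dots,k\}$ and every $\alpha\in[0,1]$, with $c_I=\min_{j\in I}c_j$,
$$\sum_{j\in I}(2c_j+1)y_j\ge|I|+2c_I\sum_{j\in I}\big(2\alpha a_j-\alpha^2|\mu_j|^2\big)-O(\sqrt h\,k).$$

*Proof:* Let $W$ be a window length to be chosen, and let $1\le l\le W$ and $i>l$. In the first three steps, sums and products over $j$ run from $i-l$ to $i-1$.

*Step 1: an entropy inequality.* Fix the measurements. Start a chain $(u_{i-l},\dots,u_i)$ from $p_{i-l}$ with kernel $P$, and reweight its law by $\exp\sum_jT_j(u_j)$. By the recursion, the result is a probability law $Q$ with last marginal $p_i$. Its Kullback–Leibler divergence from the original law is nonnegative, so $\mathrm E_Q\sum_jT_j(u_j)\ge0$. The reweighting factor is at most $\prod_jB_j$, so each distance $d(u_j,u_i)$ has $Q$-expectation at most $W\gamma\prod_jB_j$. Hence
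$$\int\sum_jT_j\,dp_i\ge-W\gamma\Big(\sum_jB_j\Big)\prod_jB_j.\tag{6}$$

*Step 2: the noise.* Let $\Delta_j=T_j-\mathrm E[T_j|\mathcal G_{j-1}]$, and take an $\eta$-net of $\mathbb X$ with $J$ points. Orthogonality of martingale differences at the net points, together with the Lipschitz bound, gives
$$\mathrm E\Big[\max_x\Big|\sum_j\Delta_j(x)\Big|\ \Big|\ \mathcal G_{i-l-1}\Big]\le J\sqrt{W\,\mathrm EB_1^2}+2\eta W\,\mathrm EB_1.$$
Choose $\eta$, and then $W\ge h^{-1/2}$, so that this is at most $Wh^{3/2}$.

*Step 3: one window.* Suppose that $[i-l,i]\subseteq I$, and put $v_j=m_j-\alpha\mu_j$. Then
$$\langle m_i,\mu_j\rangle=a_i+O(|\mu_i-\mu_j|),\qquad c_j\langle m_i,m_j\rangle\ge c_I\langle m_i,m_j\rangle,$$
$$\langle m_i,m_j\rangle=\langle v_i,v_j\rangle+\alpha(a_i+a_j)-\alpha^2|\mu_j|^2+O(|\mu_i-\mu_j|).$$
Define $D_j=(c_j+\frac12)y_j-\frac12-c_I(2\alpha a_j-\alpha^2|\mu_j|^2)$. Substituting (4) in (6) yields
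$$\sum_j\big[D_j+(1-\alpha c_I)(a_i-a_j)-c_I\langle v_i,v_j\rangle\big]\ge-e_{i,l},\tag{7}$$
where
$$e_{i,l}=\frac1h\max_x\Big|\sum_j\Delta_j(x)\Big|+\frac{W\gamma}h\Big(\sum_jB_j\Big)\prod_jB_j+O\Big(W\sqrt h+\sum_j|\mu_i-\mu_j|\Big).$$
This error can be taken nonnegative and independent of $I$ and $\alpha$.

By the strong law in the filtration of the trajectories, each target's long-run mean step length is at most $\gamma$. So $\sum_j|\mu_i-\mu_j|$ has long-run average $O(W^2\gamma)$ over $i$. By Step 2 and the strong law, for small enough $\gamma$ we have $\sum_{l<i\le k}e_{i,l}=O(W\sqrt h\,k)$ for every $l\le W$ and all large $k$.

*Step 4: summation.* Sum (7) over all windows in $I$ with $l\le W$, and divide by $W(W+1)/2$. Away from the ends of $I$, a pair $j<i$ is counted $(W+1-(i-j))_+$ times. Up to boundary terms $O(W)$, the terms $D_j$ therefore give $\sum_{j\in I}D_j$, and the terms $a_i-a_j$ cancel. The triangular kernel $(W+1-|i-j|)_+$ is positive semidefinite, so
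$$\sum_{i,j\in I,\ j<i}(W+1-(i-j))_+\langle v_i,v_j\rangle\ge-\frac{W+1}2\sum_{j\in I}|v_j|^2.$$
Thus $\sum_{j\in I}D_j\ge-O(\sqrt h\,k+k/W+W)$, which proves the claim for large $k$. ∎

**Lemma 4:** Fix all parameters except the motion model. If $\gamma$ is small enough, then almost surely for all large $k$,
$$\sum_{j\le k}(2c_j+1)y_j\le\sum_{j\le k}\big[2a_j(1+c_j/N)-1\big]+O(\sqrt h\,k).$$

*Proof:* We use the mixture argument of universal coding. Take an $\eta$-net with $J$ points and split time into blocks of length $W$, with $\eta$ and $W$ chosen afresh. For $k$ a multiple of $W$, let
$$\hat G_k=\prod_{\text{blocks}}\Big(J^{-N}\sum_{u\in\text{net}^N}\ \prod_{j\in\text{block}}G_j(u)\Big).$$
This depends only on the measurements, and $\mathrm E_0\hat G_k=1$. For fixed measurements, $\exp\sum_{j\le k}T_j(x_j^i)$ integrates to one over the prior law of trajectory $i$. Hence
$$\mathrm E\Big[\exp\Big(\sum_{j\le k}T_j(x_j^i)\Big)\,\hat G_k\Big/\prod_{j\le k}G_j^*\Big]=1.$$
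By Markov's inequality and Borel–Cantelli, eventually
$$\sum_{j\le k}T_j(x_j^i)\le2\log k+\log\Big(\prod_{j\le k}G_j^*\Big/\hat G_k\Big).$$

In each block, keep only the $u$ nearest to the true states at the start of the block. The Lipschitz bound and the strong law give
$$\limsup_k\frac1k\sum_{j\le k}T_j(x_j^i)\le\frac{N\log J}W+N(\eta+W\gamma)\mathrm EB_1.$$
An incomplete final block contributes only $o(k)$, so this holds along all $k$. Choose $\eta$, then $W$, then $\gamma$ to make the right side at most $h^{3/2}$.

By the strong law, $T_j(x_j^i)$ may be replaced by its conditional expectation. Now average (4) over the $N$ true states and use $|\mu_j|^2\ge N$. ∎

## IV. LIMITING CARDINALITY

In this section we determine the count reported by the marginalized filter, show that the resulting bound on $r$ has the right order, and treat the CPHD filter.

### A. Marginalized Filter

**Proposition 1:** For every $N\ge2$ there is $\delta>0$, depending only on $N$, with the following property in the model of Section II. For each homogeneous sensor and each $\bar p<1$ there is $h_0>0$ such that, whenever $h\le h_0$ and $\gamma$ is small enough, the marginalized filter satisfies
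$$\rho_k\big(\lceil3N/4\rceil\big)\to1\quad\text{almost surely on the event }\{\bar o<\delta\}.$$
The threshold $h_0$ does not depend on $p_D,\lambda,r$. The positive threshold for $\gamma$ may depend on them.

*Proof:* Take $M=N+\lceil N^2/\beta\rceil$. The unnormalized weight of $n$ is $\rho_0(n)\prod_{j\le k}L_j^{(n)}$. For $n=0$ it is a positive constant.

*Case $n>M$.* Lemma 1, with $\Pi$ concentrated at the truth, and the strong law give
$$\sum_{j\le k}\log G_j^*\le hk\big(N^2/2+O(\sqrt h)\big)$$
eventually. By Lemma 2, the total unnormalized weight of all $n>M$ is at most a finite multiple of $k^4\exp(-hk(N^2/2-O(\sqrt h)))$. For small $h$ this tends to zero.

For $1\le n\le M$, let $\Lambda_k(n)$ be the left side of (5) for branch $n$, and put $c=n-1$. On $\{\bar o<\delta\}$, eventually $A_k\le1+\delta$ and the average of $|\mu_j|^2$ is at most $N(1+\delta)$. Apply Lemma 3 with $I=\{1,\dots,k\}$ and $\alpha=A_k/(N(1+\delta))$, and apply Lemma 4:
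$$1+\frac{2cA_k^2}{N(1+\delta)}-O(\sqrt h)\le(2c+1)Y_k\le2A_k\Big(1+\frac cN\Big)-1+O(\sqrt h).\tag{8}$$
Take $\delta\le1$, and write $\varepsilon$ for any quantity bounded in absolute value by $C_N\delta+O(\sqrt h)$, where $C_N$ depends only on $N$.

*Case $1\le n\le N$.* Comparing the two ends of (8) gives
$$(1-A_k)(1-cA_k/N)\le\varepsilon.$$
If $A_k\le1$, the second factor is at least $1/N$. Otherwise $1<A_k\le1+\delta$. In either case $A_k=1+\varepsilon$. Both ends of (8) then equal $1+2c/N+\varepsilon$, so (5) gives $\Lambda_k(n)=\Lambda(n)+\varepsilon$, where
$$\Lambda(n)=n-\frac{n^2}{2N}-\Big(1-\frac1N\Big)\frac{n^2}{4n-2}.\tag{9}$$
Direct calculation shows that
$$4N\big(\Lambda(n+1)-\Lambda(n)\big)=3N-1-4n+\frac{N-1}{4n^2-1}.$$
This is positive when $4n<3N$ and negative when $4n\ge3N$. Hence $\lceil3N/4\rceil$ is the unique maximizer of $\Lambda$ on $\{1,\dots,N\}$. The maximum is at least $\Lambda(N)=N^2/(4N-2)>N/4$.

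*Case $N<n\le M$.* Insert the left inequality of (8) in (5) and maximize over $A_k$. Since $c\ge N$ and $n^2/(4n-2)\ge(2n+1)/8$,
$$\Lambda_k(n)\le(1+\delta)\frac{N(2c+1)}{4c}-\frac{n^2}{4n-2}+O(\sqrt h)\le\frac N4-\frac18+\varepsilon.$$

Up to errors $\varepsilon$, the exponent of $\lceil3N/4\rceil$ thus exceeds every other exponent with $0\le n\le M$ by a positive amount depending only on $N$. Choose $\delta$, and then $h_0$, so that each error is less than a third of that amount. ∎

**Remark:** The first two terms of (9) are the score of a density that gives equal mass to the $N$ targets. They are maximized at $n=N$. The last term, about $n/4$, is the cost of the persistent fluctuations of the filter's density, and it moves the maximum to $3N/4$.

**Remark:** The labeling matters. For static targets in Example 2, the same Poisson population could be labeled by cell and by index within the cell. The states would then be determined by the labels, and marginalization would be exact. Proposition 1 concerns the labeled Poisson prior of [1] and the exact recursion (2). An implementation that breaks the symmetry between labels is a different filter.

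### B. Number of Scans Between Reductions

For $N\ge4$ static, resolved targets, Proposition 1 shows that a correct limiting count requires $r>h_0\lambda/(Kp_D^2)$. The dependence on $\lambda$ and $p_D$ cannot be improved in general.

**Proposition 2:** For static targets and the cell sensor of Example 2, the marginalized filter satisfies $\rho_k(N)\to1$ almost surely whenever
$$r>32(N+1)N^2(\log K)\,\lambda/p_D^2.$$

*Proof:* Consider one step of branch $N$ and omit the time index. The likelihood $G$ is a product over cells and scans. If a cell holds $n$ targets and $m$ measurements in a scan, its factor is the $n$th derivative at zero of
$$t\mapsto e^{q_Dt}(1+p_DKt/\lambda)^m.$$
This sequence is positive and log-concave in $n$. To see this, apply Newton's inequalities to $(1+q_Dt/s)^s(1+p_DKt/\lambda)^m$ and let $s\to\infty$. Thus $\log G$ is a sum of concave functions of the cell occupancies.

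Let $u\in\mathbb X^N$ maximize $G(u)\prod_ip(u_i)$, with maximum $V$. Then $V\le L^{(N)}\le K^NV$. Order $u$ so that $u_i=x^i$ for as many $i$ as possible, and let $u^{[i]}$ be $u$ with $u_i$ replaced by $x^i$. No cell gains a point in one replacement and loses a point in another, since a transposition would then increase the number of agreements. Concavity in each cell gives
$$\prod_i\frac{G(u^{[i]})}{G(u)}\ge\frac{G^*}{G(u)}.$$
Keeping one term of $U^{(N)}(x^i)$ gives $e^{T(x^i)}\ge K^{-N}G(u^{[i]})/(G(u)p(u_i))$. Multiplying over $i$,
$$\exp\sum_iT(x^i)\ge K^{-N^2}G^*/V\ge K^{-N^2}G^*/L^{(N)}.$$

For static targets, $\sum_{j\le k}T_j(x^i)=\log(p_{k+1}(x^i)/p_0(x^i))\le\log K$. Therefore
$$\prod_{j\le k}L_j^{(N)}/G_j^*\ge K^{-N-N^2k}.$$
By Lemma 2, the prior-weighted sum of the corresponding products over $n\ne N$ is at most a finite multiple of $k^4e^{-\beta hk}$. The hypothesis is exactly $\beta h>N^2\log K$. ∎

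### C. CPHD Filter

**Proposition 3:** In the model of Section II, fix $M\ge N\ge2$, a homogeneous sensor and $\bar p<1$. There is $h_0>0$ such that, whenever $h\le h_0$ and $\gamma$ is small enough, the CPHD filter with cap $M$ satisfies
$$\rho_k\big(\{0,\dots,\lfloor N/2\rfloor+2\}\big)\to1\quad\text{almost surely on }\{\bar o<1/(2N)\}.$$

*Proof:* Let $n_0=\lfloor N/2\rfloor+2$. We may assume $n_0<M$. Put $R_k=A_k/Y_k$, and recall that $1/K\le y_j\le1$ and $0\le a_j\le N$. By (5), up to a term independent of $n$,
$$\frac{\log\rho_k(n)}{hk}=-\tfrac12Y_k(n-R_k)^2+O(\sqrt h).\tag{10}$$
For a small $\tau>0$, let $k'=\lfloor(1+\tau)k\rfloor$ and $I=(k,k']$. Then $R_j=R_k+O(\tau)$ for $k\le j\le k'$.

Suppose that $k$ is large and $R_k\ge n_0$. In (10), compare each $n<n_0$ with $n_0$, and each $n>n_0$ with $n-1$. For $j\in I$, this shows that $\omega_j$ puts all but $o(1)$ of its mass on
$$n_0\le n\le R_k+\tfrac12+O(\tau+\sqrt h).$$
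Hence $c_I\ge(N+1)/2-o(1)$ and $2c_j+1\le2R_k+O(\tau+\sqrt h)$. Since the averages of $o_j$ converge, we also have $\sum_{j\in I}|\mu_j|^2\le(N+\frac12)|I|$. Lemma 3 at time $k'$ with $\alpha=1/(2c_I)$ gives
$$\sum_{j\in I}(a_j-R_ky_j)\le-\frac{|I|}2+\frac{(N+\frac12)|I|}{4c_I}+O\big((\tau^2+\sqrt h)k\big)\le-\frac{|I|}{8(N+1)},$$
provided that $\tau$, and then $h_0$, are small enough. The left side equals $(R_{k'}-R_k)\sum_{j\le k'}y_j$.

So, along the iterates of $k\mapsto k'$, the ratio $R$ falls by at least a fixed positive amount whenever $R\ge n_0$. It always changes by $O(\tau)$ within an interval. For small $\tau$, it follows that eventually $R_k\le n_0+1/4$. Now (10) shows that every $n>n_0$ has vanishing probability. ∎

## V. DEMONSTRATION

Consider ten targets on the torus of Example 1, following Gaussian random walks, with $r=1$ and $p_D=0.98$. Choose $\sigma$ so small that $\mathrm Eo_1<\min(\delta,1/20)$. Then take the clutter rate large enough, and the process noise positive but small enough, for Propositions 1 and 3 to apply. All three filters use the true parameters.

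The limiting scores (9) of the marginalized filter are as follows.

| $n$ | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|
| $\Lambda(n)$ | 2.727 | 2.854 | **2.880** | 2.806 | 2.632 |

With probability one, the Bayes filter becomes certain of ten targets, the marginalized filter of eight, and the CPHD filter of at most seven. The same construction for one hundred targets gives 100, 75 and at most 52. These figures follow from the propositions and are not simulation results.

We have not computed numerical values for $h_0$ or for the speed threshold. The scenario simulated in [1] lies outside our assumptions, since it has births and deaths and $h\approx50$.

## VI. CONCLUSION

The sum over association histories in the GLMB conjugate prior cannot in general be removed by repeated Kullback–Leibler projection without losing the number of targets. For a fixed population of slow, resolved targets with a labeled Poisson prior, seen by a homogeneous sensor at low signal-to-clutter ratio, the projected filter converges to $\lceil3N/4\rceil$. The capped CPHD filter eventually reports at most $N/2+2$. For $N\ge4$ static targets in distinct cells of a cell sensor, order $\lambda/p_D^2$ scans between projections is both necessary and sufficient, with constants depending on $N$, $K$ and $\bar p$. Models with births and deaths, and the limiting count at intermediate signal-to-clutter ratios, remain open.
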